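\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,framed,xspace,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\score}{score}
\newcommand{\CSO}{\textsc{Correlation Subgraph Optimisation}\xspace}
\newcommand{\PDM}{\textsc{Planar 3-Dimensional Matching}\xspace}

\title{A short proof that finding optimal subgraphs to represent\\
spatial correlation is NP-hard on planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial correlation between geographic regions can be estimated by deleting edges from their adjacency graph so as to maximise a likelihood-based score. Enright, Lee, Meeks, Pettersson and Sylvester proved that this optimisation problem has no polynomial-time algorithm on planar graphs unless P = NP. We give a much shorter proof. The reduction takes the incidence graph of a planar three-dimensional matching instance, attaches one leaf to each triple, and adds isolated edges. It uses only the weights $-2$, $0$ and $1$, and produces graphs of maximum degree four, so it also answers the question of those authors about hardness for bounded degree. A variant with four weights gives NP-hardness on connected planar graphs of maximum degree three.
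\end{abstract}

\section{Introduction}

Statistical models for regional data commonly treat two regions as correlated whenever they share a border. Since neighbouring regions can differ sharply, Lee, Meeks and Pettersson~\cite{LMP} proposed letting the data decide which adjacencies to keep. This leads to \CSO: given a graph with weighted vertices, maximise a score over its spanning subgraphs without isolated vertices. The score has a term that rewards large degrees, and a term that penalises vertices whose weight is far from the mean weight of their neighbours.

Enright, Lee, Meeks, Pettersson and Sylvester~\cite[Theorem~3.1]{ELMPS} proved that the problem is NP-hard on planar graphs, and theirs is the only earlier proof we know. It starts from \textsc{Cubic Planar Monotone 1-in-3 SAT}~\cite{MR}, and overcomes the degree term by making the penalty of a no-instance many times larger than that of a yes-instance. This takes variable and clause gadgets whose weights and degrees grow with the formula, analysed in eight lemmas. Hardness for bounded maximum degree is left open in~\cite[Section~6]{ELMPS}.

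\subsection{Our contribution}

We reprove their theorem, for planar graphs of maximum degree four with weights in $\{-2,0,1\}$, using two observations.

First, no large gap in the penalty is needed. The logarithm of the penalty is multiplied by the number of vertices, and an isolated edge with equal weights at its ends increases this multiplier while changing nothing else. Polynomially many such edges let a small gap outweigh the whole degree term.

Second, three-dimensional matching gives a small gap almost directly. Give a triple weight $0$ and its elements weights $1,1,-2$. The weights of the elements that remain adjacent to the triple then sum to zero exactly when it keeps all of them or none.

The only outside result in the proof is the NP-completeness of planar three-dimensional matching, due to Dyer and Frieze~\cite{DF}. Several ideas have precedents. Encoding a choice by weights that cancel, and comparing the discrepancy with an unavoidable minimum, both appear in~\cite[Sections~3 and~4.1]{ELMPS}. Example~2.1 of that paper shows that an isolated edge can change the optimum elsewhere, although there it acts through its own penalty. Viewing a matching as a subgraph in which elements have degree $1$ and triples have degree $0$ or $3$ is standard in the study of general factors; see Cornu\'ejols~\cite{Cor}.

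\subsection{Paper outline}

Section~\ref{sec:background} defines the problem, and Section~\ref{sec:hardness} contains the whole proof of the main theorem. Section~\ref{sec:three} is a separate strengthening to connected planar graphs of maximum degree three. Section~\ref{sec:conclusion} has closing remarks.

\section{Background}\label{sec:background}

\subsection{Notation and definitions}

Graphs are finite and simple. We write $N_H(v)$ for the neighbourhood of $v$ in $H$, and $d_H(v)$ for its degree. As in~\cite{ELMPS}, a subgraph of $G$ is \emph{valid} if it contains every vertex of $G$ and has minimum degree at least one. Given weights $f:V(G)\to\mathbb{Q}$, the \emph{cost} of a vertex $v$ in a valid subgraph $H$ is
\[
c_H(v):=d_H(v)\Bigg(f(v)-\frac{\sum_{u\in N_H(v)}f(u)}{d_H(v)}\Bigg)^2
=\frac{1}{d_H(v)}\Bigg(\sum_{u\in N_H(v)}\big(f(u)-f(v)\big)\Bigg)^2.
\]
The \emph{penalty} of $H$ is $P(H):=\sum_v c_H(v)$, and its \emph{degree term} is $D(H):=\sum_v\ln d_H(v)$. All summands in both are non-negative.

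\subsection{The optimisation problem}

In this notation the problem of~\cite{LMP,ELMPS} reads as follows.

\begin{framed}
\noindent\CSO\\
\textit{Input:} A graph $G$ on $n$ vertices, and weights $f:V(G)\to\mathbb{Q}$.\\
\textit{Output:} The maximum of $\score(H,f):=D(H)-n\ln P(H)$ over the valid subgraphs $H$ of $G$.
\end{framed}

Throughout, $n$ is the number of vertices of $G$. In the instances we construct, every valid subgraph has positive penalty, so all scores are finite.

\section{Hardness on planar graphs}\label{sec:hardness}

\begin{theorem}\label{thm:main}
Unless $\mathrm{P}=\mathrm{NP}$, \CSO cannot be solved in polynomial time on planar graphs, even when the maximum degree is at most four and all weights lie in $\{-2,0,1\}$.
\end{theorem}

We reduce from the following problem, which is NP-complete~\cite{DF}. The \emph{incidence graph} of a set of triples has a vertex for each element and each triple, and joins each triple to its three elements.

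\begin{framed}
\noindent\PDM\\
\textit{Input:} Disjoint sets $X,Y,Z$ of $q\ge1$ elements each, and a set $T\subseteq X\times Y\times Z$ of $m$ triples. Each element lies in at least one and at most three triples, and the incidence graph is planar.\\
\textit{Question:} Does $T$ contain a \emph{perfect matching}, that is, a set of triples covering each element exactly once?
\end{framed}

Form $G$ from the incidence graph by attaching one new leaf to each triple and adding $125qm$ isolated edges (Figure~\ref{fig:construction}). Set
\[
f=1\text{ on }X\cup Y,\qquad f=-2\text{ on }Z,\qquad f=0\text{ on all other vertices.}
\]
The graph $G$ is planar, has maximum degree four, and has $n\ge250qm$ vertices. All neighbours of an element have weight $0$, so in any valid subgraph $H$,
\begin{equation}\label{eq:element}
c_H(v)=d_H(v)f(v)^2\qquad\text{for }v\in X\cup Y\cup Z.
\end{equation}
In particular, if every element has degree one then the elements cost $q+q+4q=6q$ in total.

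\begin{figure}[htb]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[v,label=left:{$t$}] (t) at (0,0) {$0$};
\node[v] (l) at (0,1.2) {$0$};
\node[v,label=below:{$x$}] (x) at (-1.4,-1.2) {$1$};
\node[v,label=below:{$y$}] (y) at (0,-1.2) {$1$};
\node[v,label=below:{$z$}] (z) at (1.4,-1.2) {$-2$};
\draw[thick] (t)--(l) (t)--(x) (t)--(y) (t)--(z);
\foreach \i in {4,5,7}{
  \node[v] (a\i) at (\i,0.6) {$0$};
  \node[v] (b\i) at (\i,-0.6) {$0$};
  \draw[thick] (a\i)--(b\i);
}
\node at (6,0) {$\cdots$};
\end{tikzpicture}
\caption{A triple $t=(x,y,z)$ with its leaf, and the isolated edges. Numbers are weights.}
\label{fig:construction}
\end{figure}

\begin{lemma}\label{lem:yes}
If $T$ contains a perfect matching, then some valid subgraph $H$ has $\score(H,f)\ge-n\ln(6q)$.
\end{lemma}

\begin{proof}
For each triple outside the matching, delete the three edges to its elements. Every triple keeps its leaf and every element now has degree one, so the resulting subgraph $H$ is valid and the elements cost $6q$. A triple in the matching costs nothing because $1+1-2=0$. Every other vertex costs nothing because it and all its neighbours in $H$ have weight $0$. Hence $P(H)=6q$, while $D(H)\ge0$.
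\end{proof}

\begin{lemma}\label{lem:no}
If $T$ contains no perfect matching, then every valid subgraph $H$ has $\score(H,f)\le-n\ln(6q)-2$.
\end{lemma}

\begin{proof}
If some element has degree at least two in $H$, then $P(H)\ge6q+1$ by~\eqref{eq:element}. Otherwise every element has degree one. Some triple must then keep exactly one or two of its elements, or else the triples that keep all three would form a perfect matching. The weights of its neighbours sum to a non-zero integer and its degree is at most four, so it costs at least $1/4$. In both cases $P(H)\ge6q+1/4$.

The isolated edges of $G$ contribute nothing to $D(H)$. There are $4m$ other edges, so $\ln d\le d$ gives $D(H)\le8m$. Using $\ln(1+1/a)\ge1/(a+1)$ for $a>0$, we obtain
\[
\score(H,f)+n\ln(6q)\le8m-n\ln\Big(1+\frac1{24q}\Big)\le8m-\frac{250qm}{25q}=-2m\le-2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
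The instance $(G,f)$ can be built in polynomial time. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, $T$ contains a perfect matching if and only if the optimal score exceeds $-n\ln(6q)-1$. The optimum is at distance at least $1$ from this threshold, so it is enough to know both numbers to within $1/4$. A polynomial-time algorithm for the optimum would therefore decide \PDM in polynomial time.
\end{proof}

\section{Further restrictions of the problem}\label{sec:three}

Graphs of maximum degree three arise from triangulated study regions, and are singled out for this reason in~\cite[Section~5.2]{ELMPS}. We can reach this class by subdividing one edge at each triple instead of attaching a leaf. Padding with a path instead of isolated edges also makes the graph connected.

\begin{theorem}\label{thm:three}
Unless $\mathrm{P}=\mathrm{NP}$, \CSO cannot be solved in polynomial time on connected planar graphs of maximum degree three with weights in $\{-3,0,1,3\}$.
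\end{theorem}

Take an instance of \PDM. We may assume that its incidence graph is connected: components can be treated separately, and a component meeting $X,Y,Z$ in unequal numbers has no perfect matching. For each triple $t=(x,y,z)$, subdivide the edge $tz$ by a new vertex $t'$. Call the resulting graph $G_0$, and let $T'$ be the set of new vertices. Set
\[
f=3\text{ on }X,\qquad f=-3\text{ on }Y,\qquad f=1\text{ on }T',\qquad f=0\text{ on }T\cup Z,
\]
and put $K=18q+2m$.

\begin{lemma}\label{lem:three}
If $T$ contains a perfect matching, then some valid subgraph of $G_0$ has penalty $K$. Otherwise every valid subgraph of $G_0$ has penalty at least $K+1/3$.
\end{lemma}

\begin{proof}
Let $H$ be a valid subgraph of $G_0$. A vertex $v$ costs $9d_H(v)$ if $v\in X\cup Y$, and $d_H(v)$ if $v\in Z\cup T'$. For a triple $t=(x,y,z)$, let $k_t=|N_H(t)\cap\{x,y\}|$ and $r_t=c_H(t)+k_t/2-1$. The possibilities are:
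\[
\begin{array}{c|ccccccc}
N_H(t)&\{t'\}&\{x,y\}&\{x,y,t'\}&\{y,t'\}&\{x,t'\}&\{x\}&\{y\}\\ \hline
c_H(t)&1&0&1/3&2&8&9&9\\
r_t&0&0&1/3&3/2&15/2&17/2&17/2
\end{array}
\]
Since $\sum_{t\in T}k_t=\sum_{v\in X\cup Y}d_H(v)$, adding the costs gives
\begin{equation}\label{eq:three}
\sum_{v\in V(G_0)}c_H(v)=K+\frac{17}{2}\sum_{v\in X\cup Y}\big(d_H(v)-1\big)+\sum_{v\in Z\cup T'}\big(d_H(v)-1\big)+\sum_{t\in T}r_t.
\end{equation}
Call $H$ \emph{tight} if every vertex outside $T$ has degree one and every $r_t$ is zero. By~\eqref{eq:three}, $P(H)=K$ if $H$ is tight, and $P(H)\ge K+1/3$ otherwise.

Of the four edges $tx,ty,tt',t'z$ belonging to a triple, a tight subgraph keeps either $tt'$ alone or exactly the other three. As every element has degree one, the triples of the second kind form a perfect matching. Conversely, any perfect matching defines a tight subgraph by the same rule.
\end{proof}

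\begin{proof}[Proof of Theorem~\ref{thm:three}]
Choose $s\in T'$ and let $L=40Km$. Form $G$ from $G_0$ by adding a path $sw_1\cdots w_L$, where the $w_i$ are new vertices of weight $0$. Then $G$ is connected and planar, has maximum degree three and $n\ge L$ vertices, and can be built in polynomial time. Put $B=(L-2)\ln2-n\ln K$.

If $T$ contains a perfect matching, take a valid subgraph of $G_0$ with penalty $K$, together with the path $w_1\cdots w_L$. This is a valid subgraph of $G$ with score at least $B$.

Now suppose that $T$ contains no perfect matching, and let $H$ be a valid subgraph of $G$. If $sw_1\notin E(H)$, then $H$ restricts to a valid subgraph of $G_0$, and $P(H)\ge K+1/3$ by Lemma~\ref{lem:three}. If $sw_1\in E(H)$, then all neighbours of $s$ still have weight $0$, so $c_H(s)=d_H(s)$ and~\eqref{eq:three} still holds. The vertices of $G_0$ then cost at least $K$ and $w_1$ costs at least $1/2$, so again $P(H)\ge K+1/3$.

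The vertices $w_i$ contribute at most $(L-1)\ln2$ to $D(H)$. The $3q+2m\ge5$ other vertices have total degree at most $8m+1$, so by $\ln d\le d-1$ they contribute at most $8m-4$. Hence $D(H)\le(L-2)\ln2+8m$, and
\[
\score(H,f)-B\le8m-n\ln\Big(1+\frac1{3K}\Big)\le8m-\frac{40Km}{4K}\le-2.
\]
As before, comparing the optimal score with $B-1$ decides whether a perfect matching exists.
\end{proof}

\section{Discussion and Conclusions}\label{sec:conclusion}

The hardness of \CSO on planar graphs needs neither large weights nor large degrees. A constant additive gap in the penalty suffices, because the factor $n$ in the score amplifies it. The construction in~\cite{ELMPS} achieves an unbounded ratio between the two penalties, which ours does not, but the hardness theorem does not require this.

The degree bound in Theorem~\ref{thm:three} cannot be lowered unless P = NP. Graphs of maximum degree two have treewidth at most two, and the problem is solvable in polynomial time when both parameters are bounded~\cite[Theorem~5.1]{ELMPS}. Our reductions leave open what happens when $f$ takes only two values.

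\end{document}
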